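\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cip}{\xrightarrow{p}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Adaptive estimation of structural VARs with higher-order moments and many lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GMM estimation of a structural vector autoregression from higher-order moments is known to be adaptive to the reduced-form slopes when the lag order $p$ is fixed, the model is stable and centered, and the shocks are iid. This paper constructs a GMM estimator that is adaptive whenever $p=o(T/\log^2T)$, where $T$ is the sample size. No sparsity or decay condition is placed on the slopes. The result is uniform over dynamics that include an unknown intercept, unit roots and cointegration, and it allows for persistent common volatility. We also obtain a feasible optimal weight and the joint limit of the impact matrix and the impulse responses. The range of lag orders is optimal up to the logarithmic factor: when $p$ is proportional to $T$, no estimator is adaptive in general.
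\end{abstract}

\section{Introduction}

Higher-order moments of non-Gaussian shocks can identify a structural vector autoregression (SVAR) without exclusion restrictions or instruments, see \citet{LL}, \citet{Kew}, \citet{Guay} and \citet{MZ}. Since the innovations are unobserved, the moments are evaluated at residuals. \citet[Proposition~3.2 and Corollary~3.3]{KW} show that this has no asymptotic cost. The generalized method of moments (GMM) estimator based on least squares (LS) residuals behaves like an oracle that knows the autoregressive slopes, and the oracle's weighting matrix remains optimal. Their theorem assumes a fixed lag order $p$, a stable VAR without intercept, and iid shocks.

This leaves two questions. First, adaptivity matters most when there are many slopes, and a fixed-$p$ limit does not say how many can be tolerated. A four-variable VAR(12) on fifty years of monthly data has 48 regressors per equation, about twice $\sqrt T$. At this scale, overfitting distorts the residual moments by the same order as sampling error. Second, applications often involve trending variables and volatility that persists over time.

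Our first contribution is an estimator that is asymptotically equivalent to the oracle whenever
\[
p=o(T/\log^2T).
\]
The equivalence is uniform over a class of dynamics with dense slopes, an unknown intercept, and a bounded number of roots on or near the unit circle. The shocks may share a persistent volatility process, such as a Markov switching one. For iid shocks, we need only the moments that make the oracle's variance finite. The optimal weight can be estimated consistently, and the limit distribution of the structural and reduced-form responses stays block diagonal.

Our second contribution is a converse. If $p$ is proportional to $T$, no estimator is uniformly equivalent to the oracle, even in stable models with iid shocks. The boundary of adaptivity is therefore at $p\approx T$, up to a factor $\log^2T$. In contrast, the moments of LS residuals already separate from those of the oracle at $p\approx\sqrt T$.

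The classical distribution theory for long autoregressions assumes $p^3/T\to0$ \citep{Berk,LR,LP}. For a fixed lag order, \citet{BJT} allow for conditional heteroskedasticity, \citet{MOPM} and \citet{GKPS} also allow for unit roots, and \citet{AFS} account for estimated parameters in product moments of the shocks. \citet{MS} correct the bias of LS coefficients with many regressors when feedback lasts for finitely many periods. To our knowledge, oracle equivalence of a moment-based SVAR estimator has not been established for lag orders close to $T$.

The construction combines two existing ideas. The first is to take each factor of a product from a separately trained fit, as in the double cross-fitting of \citet{NR}, see also \citet{BJNW} on higher-order orthogonality. The second is to run a gradient recursion backwards in time, which turns its noise into a martingale. This is due to \citet{DMST}, and \citet{JKNN} use it for linear dynamical systems. Cross-fitting usually rests on independence, weak dependence or time reversibility of the data \citep[for the last, see][]{CDT}. None of these is available here. We instead place all training samples \emph{after} the evaluation sample. Each first-step error then matters only in a direction that is determined before its training sample begins.

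Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} presents the estimator and its limit theory, Section~\ref{sec:limits} gives the converse results, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{The SVAR and its moment conditions}\label{sec:model}

We observe $y_{1-p},\ldots,y_T\in\R^n$ from
\begin{equation}\label{eq:svar}
A(L)y_t=\nu+u_t,\qquad u_t=B_0\eps_t,\qquad A(z)=I_n-\sum_{j=1}^pA_jz^j .
\end{equation}
The reduced-form responses $\Phi_h$ are the Taylor coefficients of $A(z)^{-1}$, and the structural responses are $\Theta_h=\Phi_hB_0$. The dimension $n\ge2$, the nonsingular matrix $B_0$ and the law of the shocks are fixed. The lag order and the dynamics may change with $T$. Let $r\ge3$ be the highest order of the moments used.

\begin{assumption}\label{ass:shocks}
The shocks are $\eps_t=\chi(\sigma_t,\eta_t)$, $t\in\mathbb Z$, where $(\eta_t)$ is iid and $(\sigma_t)$ is a strictly stationary state process independent of $(\eta_t)$.
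\begin{enumerate}[label=(\roman*)]
\item $\E[\chi(x,\eta_t)]=0$ for every state $x$, $\sup_x\E\|\chi(x,\eta_t)\|^{2r}<\infty$, and $\E[\eps_t\eps_t']=I_n$.
\item The maximal correlations $\rho_j$ between $(\sigma_t)_{t\le0}$ and $(\sigma_t)_{t\ge j}$ satisfy $\sum_j\rho_j<\infty$.
\end{enumerate}
\end{assumption}

A constant state gives iid shocks with $2r$ moments. A finite, irreducible and aperiodic Markov chain gives the common-volatility design that \citet{KW} simulate. Let $\F_t$ be generated by $(\sigma_s,\eta_s)_{s\le t}$. Fix an integer $q\ge0$ and a constant $\kappa>1$, and put $m=p-q$.

\begin{assumption}\label{ass:dyn}{\ }
\begin{enumerate}[label=(\roman*)]
\item $A(z)=\Psi(z)D(z)$ for real matrix polynomials of degrees at most $m$ and $q$, with $\Psi(0)=D(0)=I_n$. For $|z|\le1$, the operator norms of $\Psi(z)$, $\Psi(z)^{-1}$ and $D(z)$ are at most $\kappa$.
\item $D(L)y_t=\Psi(1)^{-1}\nu+\xi_t$ for $t>-m$, where $\xi_t=\Psi(L)^{-1}u_t$. For $-p<t\le T$, the vector $y_t$ is $\F_t$-measurable and $\E\|y_t\|^2\le T^\kappa$.
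\end{enumerate}
\end{assumption}

Denote this class of dynamics by $\mathcal D_T(p)$. The factorization extends the one in \citet{MOPM}. The long factor $\Psi$ is stable, but its coefficients need not be sparse or decreasing. The roots of the short factor $D$ are restricted only by the polynomial growth of $y_t$. Every fixed stable VAR is covered with $q=0$. For a fixed cointegrated I(1) model, take $D(z)=I_n-zP$, with $P$ the orthogonal projector on $\ker A(1)$. Local-to-unity, seasonal and repeated unit roots are covered as well. The econometrician needs to know only the upper bounds $p$ and $q$.

We speak of the \emph{centered case} if it is known that $q=0$ and $\nu=0$, and of the \emph{general case} otherwise. Write $\beta=\vc B$.

\begin{assumption}\label{ass:gmm}{\ }
\begin{enumerate}[label=(\roman*)]
\item The map $g:\R^n\to\R^K$ is a polynomial of degree at most $r$. The set $\mathbb B$ of candidate matrices is compact, consists of nonsingular matrices and has $B_0$ in its interior. On $\mathbb B$, $\E[g(B^{-1}u_t)]=0$ if and only if $B=B_0$.
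\item The Jacobian $G_\beta$ of $\E[g(B^{-1}u_t)]$ at $\beta_0$ has rank $n^2$.
\item The symmetric weighting matrix satisfies $\hat W_T\cip W$, with $W$ positive definite.
\end{enumerate}
\end{assumption}

The covariance, coskewness and cokurtosis conditions implied by mutual or mean independence have this form, with $\mathbb B$ fixing the signs and the order of the shocks.

An oracle who knows the slopes observes $\nu+u_t$. It uses $u_t^o=u_t$ in the centered case and $u_t^o=u_t-T^{-1}\sum_{s=1}^Tu_s$ in the general case, and computes
\[
\hat\beta_T^o=\argmin_{B\in\mathbb B}\ \bar g_T^o(\beta)'W\bar g_T^o(\beta),\qquad
\bar g_T^o(\beta)=\frac1T\sum_{t=1}^Tg(B^{-1}u_t^o).
\]
We call an estimator $\hat\beta_T$ \emph{adaptive} if $\sqrt T(\hat\beta_T-\hat\beta_T^o)\cip0$ along every sequence of dynamics in $\mathcal D_T(p)$, that is, uniformly over the class.

\section{Asymptotic efficiency with many lags}\label{sec:main}

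Throughout this section,
\begin{equation}\label{eq:rate}
\log T\le p=o(T/\log^2T).
\end{equation}
The lower bound loses no generality, because $p$ may exceed the true lag order. Choose $\lambda=\lambda_T$ with
\begin{equation}\label{eq:lambda}
\lambda\to\infty,\qquad \lambda^3\le\log T,\qquad \lambda^4p\log^2T=o(T).
\end{equation}
One choice is $\lambda=\min\{\log T,\,T/(p\log^2T)\}^{1/5}$.

Fix a maximal horizon $H\ge0$, where $H=0$ suffices for estimating $B_0$. Split the regressors into
\[
x_t=(y_{t-1}',\ldots,y_{t-m}')',\qquad f_t=(1,y_{t-m-1}',\ldots,y_{t-p}')',
\]
and omit $f_t$ in the centered case. By iterating \eqref{eq:svar}, the vector $y_t^+=(y_t',\ldots,y_{t+H}')'$ is a linear function of $(x_t,f_t)$ plus the forecast error
\[
e_t=(e_t(0)',\ldots,e_t(H)')',\qquad e_t(h)=\sum_{j=0}^h\Phi_{h-j}u_{t+j}.
\]
The first $n$ coordinates of $e_t$ form $u_t$. For an interval of dates $\I$, let $Y_\I$, $X_\I$, $F_\I$ and $E_\I$ have the rows $y_t^{+\prime}$, $x_t'$, $f_t'$ and $e_t'$, $t\in\I$. Let $P_\I$ be the projector on the columns of $F_\I$, which is zero in the centered case, and define
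\[
Q_\I=I-P_\I,\qquad \Gamma_\I=X_\I'Q_\I X_\I/|\I|.
\]
Partialling out the $q$ most distant lags removes the persistent part of the regressors without knowledge of $D$.

We divide the sample into an evaluation window $\I_0=\{1,\ldots,T_0\}$, followed by $r$ training blocks. We skip $H$ dates after $\I_0$ and after each block. Every block consists of $N=\lceil\lambda^2\log T\rceil$ consecutive windows, of which the $k$-th has length
\[
\ell_k=\left\lceil\frac{T}{\lambda\min(k^2,N)}\right\rceil .
\]
Since $\sum_k\ell_k\le3T/\lambda+N$, the length $T_0=T-r\sum_k\ell_k-(r+1)H$ satisfies $T_0/T\to1$.

Within a block, we index matrices by the window number $k$, and we use the index $0$ for $\I_0$. Start from the LS estimate $\hat\Pi_{N+1}=\Gamma_0^{-1}X_0'Q_0Y_0/T_0$ and go through the windows from the latest to the earliest:
\begin{equation}\label{eq:rec}
\hat\Pi_k=\hat\Pi_{k+1}+\frac1{\lambda\ell_k}\Gamma_0^{-1}X_k'Q_k\,(Y_k-X_k\hat\Pi_{k+1}),\qquad k=N,\ldots,1.
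\end{equation}
Singular sample matrices are inverted in the Moore--Penrose sense. Let $\hat\Pi^{(a)}$ be the output $\hat\Pi_1$ of block $a$. It yields residuals $\hat e_t^{(a)}$, $t\le T_0$, as the rows of $Q_0(Y_0-X_0\hat\Pi^{(a)})$. Their first $n$ coordinates are denoted by $\hat u_t^{(a)}$.

We estimate a product moment by taking its $a$-th factor from the $a$-th set of residuals. Define $e_t^o$ from $e_t$ in the same way as $u_t^o$ from $u_t$.

\begin{proposition}\label{prop:mom}
Suppose Assumptions~\ref{ass:shocks} and~\ref{ass:dyn} and conditions \eqref{eq:rate}--\eqref{eq:lambda} hold. Let either $k\le r$ and $i_1,\ldots,i_k\le n$, or $k=2$ and $i_1,i_2\le n(H+1)$. Then
\begin{equation}\label{eq:mom}
\frac1{T_0}\sum_{t=1}^{T_0}\prod_{a=1}^k\hat e^{(a)}_{i_at}
=\frac1T\sum_{t=1}^T\prod_{a=1}^ke^o_{i_at}+o_p(T^{-1/2}).
\end{equation}
\end{proposition}

Two features of the design produce this result. Because \eqref{eq:rec} runs backwards, the weight that a shock receives depends only on earlier data, apart from a small term due to $P_k$. The error of $\hat\Pi^{(a)}$ is therefore $O_p(T^{-1/2}\log T)$ in any direction determined before block $a$. Because the left side of \eqref{eq:mom} is linear in each fit, the fits can be removed one at a time, starting with the last, and only such directions occur.

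Now expand $g(B^{-1}u)$ into monomials $u_{i_1}\cdots u_{i_k}$ with $i_1\le\cdots\le i_k$. Replace each of them by the left side of \eqref{eq:mom}, and call the result $\bar g_T(\beta)$. The proposed estimator is
\begin{equation}\label{eq:gmm}
\hat\beta_T=\argmin_{B\in\mathbb B}\ \bar g_T(\beta)'\hat W_T\bar g_T(\beta).
\end{equation}

To describe its limit, put $\dot G=0$ in the centered case and $\dot G=\E[\partial g(\eps_t)/\partial\eps_t']$ in the general case, and define
\[
g_t^\perp=g(\eps_t)-\dot G\eps_t,\qquad S_\perp=\sum_{j\in\mathbb Z}\E[g_t^\perp g_{t-j}^{\perp\prime}].
\]
For a feasible weight, let $\tilde B$ solve \eqref{eq:gmm} with $\hat W_T=I_K$. Obtain $\tilde g_t$ from $g_t^\perp$ by replacing $\eps_t$ with $\tilde B^{-1}\hat u_t^{(1)}$ and the expectation in $\dot G$ with an average over $\I_0$. Set
\[
\hat S_T=\frac1{T_0}\sum_{s,t\le T_0}\left(1-\frac{|t-s|}{\lambda}\right)_{\!+}\tilde g_t\tilde g_s'.
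\]
The following is the main result.

\begin{proposition}\label{prop:main}
Suppose Assumptions~\ref{ass:shocks}--\ref{ass:gmm} and conditions \eqref{eq:rate}--\eqref{eq:lambda} hold. Along every sequence of dynamics in $\mathcal D_T(p)$,
\[
\sqrt T(\hat\beta_T-\hat\beta_T^o)\cip0,\qquad \sqrt T(\hat\beta_T-\beta_0)\Rightarrow\mathcal N(0,V_\beta),\qquad \hat S_T\cip S_\perp,
\]
where
\[
V_\beta=(G_\beta'WG_\beta)^{-1}G_\beta'WS_\perp WG_\beta(G_\beta'WG_\beta)^{-1}.
\]
If $S_\perp$ is nonsingular, the weight $\hat W_T=\hat S_T^{-1}$ is optimal and gives $V_\beta=(G_\beta'S_\perp^{-1}G_\beta)^{-1}$.
\end{proposition}

In the centered case with iid shocks, $S_\perp$ equals $S_{gg}=\E[g(\eps_t)g(\eps_t)']$. The optimal weight and the variance that \citet{KW} derive for fixed $p$ are thus attained over the whole range \eqref{eq:rate}. An unknown intercept and persistent volatility change $S_\perp$ exactly as they do for the oracle. The number of lags and the location of the roots have no effect on it.

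The same residuals give local projection estimates \citep{Jorda} of the responses:
\[
\hat\Phi_h=\Big(\sum_{t\le T_0}\hat e_t^{(2)}(h)\hat u_t^{(1)\prime}\Big)\Big(\sum_{t\le T_0}\hat u_t^{(2)}\hat u_t^{(1)\prime}\Big)^{-1},\qquad \hat\Theta_h=\hat\Phi_h\hat B_T .
\]

\begin{corollary}\label{cor:irf}
Under the assumptions of Proposition~\ref{prop:main}, suppose that $\Phi_1,\ldots,\Phi_H$ converge along the sequence of dynamics. Let $Z_0,\ldots,Z_H$ be independent centered Gaussian $n\times n$ matrices, where $\vc Z_0$ has covariance $V_\beta$ and $\vc Z_j$ has covariance $\E[\eps_{t-j}\eps_{t-j}'\otimes\eps_t\eps_t']$ for $j\ge1$. Then, jointly over $0\le h\le H$,
\[
\sqrt T(\hat\Phi_h-\Phi_h)B_0\Rightarrow\sum_{j=1}^h\Theta_{h-j}Z_j,\qquad
\sqrt T(\hat\Theta_h-\Theta_h)\Rightarrow\Phi_hZ_0+\sum_{j=1}^h\Theta_{h-j}Z_j,
\]
with the limiting coefficients on the right-hand sides.
\end{corollary}

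The impact matrix and the reduced-form responses are therefore asymptotically independent. The reduced-form part has the usual local projection variance, which makes no use of a short true lag order.

\section{Limits of adaptivity}\label{sec:limits}

We first record that the moments of LS residuals do not satisfy Proposition~\ref{prop:mom}. Let $\hat\Sigma_T^{LS}$ be the average outer product of the full-sample LS residuals.

\begin{proposition}\label{prop:ls}
Suppose Assumptions~\ref{ass:shocks} and~\ref{ass:dyn} and condition \eqref{eq:rate} hold in the centered case with iid shocks. For some $c>0$,
\[
\liminf_{T\to\infty}\ \pr\Big(\tr\Big(\frac1T\sum_{t=1}^Tu_tu_t'-\hat\Sigma_T^{LS}\Big)\ge\frac{cp}{T}\Big)>0.
\]
\end{proposition}

This is the familiar loss of degrees of freedom, and it is negligible only if $p=o(\sqrt T)$. A degrees-of-freedom factor targets this leading term, whereas Proposition~\ref{prop:mom} controls the entire error of every moment up to order $r$. The next result shows that no method can extend adaptivity to lag orders proportional to $T$.

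\begin{proposition}\label{prop:lower}
Suppose Assumptions~\ref{ass:shocks} and~\ref{ass:gmm} hold with iid shocks. Let $\eps_{1t}$ be independent of the other shocks, with a positive, continuously differentiable density $\mathsf f$ whose score $\varsigma=-\mathsf f'/\mathsf f$ satisfies $\E[(1+\eps_{1t}^2)\varsigma(\eps_{1t})^2]<\infty$. If $c_0T\le p\le T$ for some $c_0>0$, there is $\delta>0$ such that
\[
\liminf_{T\to\infty}\ \inf_{\tilde\beta_T}\ \sup_{\mathcal D_T(p)}\ \pr\big(\sqrt T\|\tilde\beta_T-\hat\beta_T^o\|>\delta\big)\ge\delta,
\]
where the infimum is over all measurable functions of $y_{1-p},\ldots,y_T$. This holds in both the centered and the general case.
\end{proposition}

The conditions allow a Gaussian, Gaussian mixture or Student-$t$ first shock with enough moments. For such shocks and $p=\lfloor T^\alpha\rfloor$ with $0<\alpha\le1$, an adaptive estimator exists if and only if $\alpha<1$.

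\section{Conclusion}\label{sec:conclusion}

Adaptive GMM estimation of an SVAR does not require a fixed lag order, stationarity or serially independent shocks. With residuals from fits trained backwards on later data, it is possible for $p=o(T/\log^2T)$, and it is in general impossible for $p$ proportional to $T$. The exact boundary within this logarithmic gap remains open. The analysis keeps the number of variables fixed and takes volatility to be exogenous with bounded conditional moments, which excludes GARCH. The share of data used for training vanishes only slowly, and we make no claim about performance in short samples.

\appendix
\section{Proof}

Positive constants $c$ and $C$ may change between occurrences but depend neither on $T$ nor on the element of $\mathcal D_T(p)$. Inequalities are asserted for large $T$, and ``wpa1'' means with probability approaching one. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|x|_k=(T_0^{-1}\sum_{t\le T_0}\|x_t\|^k)^{1/k}$. A scalar sequence on a window is identified with a column vector. The coefficients of $A$ and $D$ are bounded, and hence so are $\Phi_0,\ldots,\Phi_H$. The shocks are martingale differences with bounded conditional moments of order $2r$.

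We use four standard facts. In (T2) and (T3), $S=\sum_td_t$ is a real martingale with predictable quadratic variation $\langle S\rangle$.
\begin{enumerate}[label=(T\arabic*)]
\item If $X$ is a square-integrable function of $(\eps_s)_{s\ge t}$, then $\|\E[X|\F_{t-j}]-\E X\|_{L^2}\le\rho_j\|X\|_{L^2}$ for $j\ge1$. This follows by first integrating out $(\eta_s)_{s\ge t}$. Hence a sum of $k$ consecutive shifts of a function of $j$ consecutive shocks has variance at most $Cjk\|X\|_{L^2}^2$. Since $\rho_j$ is nonincreasing and summable, $\rho_j=o(1/j)$.
\item \citep{Freed} If $|d_t|\le b$, then $\pr(|S|>2\sqrt{vx}+2bx,\ \langle S\rangle\le v)\le2e^{-x}$ for $v,x>0$.
\item \citep{Burk} $\E|S|^k\le C_k(\E\langle S\rangle^{k/2}+\sum_t\E|d_t|^k)$ for $k\ge2$. Thus $\E|\sum_tw_t'\eps_t|^{2r}\le C$ for predictable $w_t$ with $\sum_t\|w_t\|^2\le1$, also conditionally on the past at the start of the sum. In particular, $\E\|\xi_t\|^{2r}\le C$.
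\item \citep{Gordin} If $(X_t)$ is stationary, ergodic, adapted, centered and square integrable, with $\sum_{j\ge1}\|\E[X_j|\F_0]\|_{L^2}<\infty$, then $T^{-1/2}\sum_{t\le T}X_t\Rightarrow\mathcal N(0,\sum_j\E[X_0X_j'])$.
\end{enumerate}

\emph{Change of coordinates.} Let $\zeta_t=(\xi_{t-1}',\ldots,\xi_{t-m}')'$, and let $\Xi_\I$ have the rows $\zeta_t'$. By Assumption~\ref{ass:dyn}(ii), $\zeta_t$ equals $J'x_t$ plus a linear function of $f_t$, where $J$ is nonrandom and block triangular with identity diagonal blocks. So $Q_\I\Xi_\I=Q_\I X_\I J$ for every window. Replacing $X$ by $\Xi$ multiplies all iterates in \eqref{eq:rec} by $J^{-1}$ and leaves the residuals unchanged, provided $\Gamma_0$ is nonsingular. This holds wpa1 by Lemma~\ref{lem:proj}. From now on, therefore,
\[
\Gamma_\I=\Xi_\I'Q_\I\Xi_\I/|\I|,\qquad Q_\I Y_\I=Q_\I\Xi_\I\Pi+Q_\I E_\I,\qquad \Delta^{(a)}=\hat\Pi^{(a)}-\Pi,
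\]
with $\Pi$ the true coefficient in these coordinates. Let $t_a$ be the last date before block $a$. Owing to the skipped dates, $E_0$, $\Xi_0$, $Q_0$ and all residuals $\hat e^{(b)}$ with $b<a$ are $\F_{t_a}$-measurable.

\begin{proof}[Proof of Proposition~\ref{prop:mom}]
Let $\bar P$ be the projector on the constants in $\R^{T_0}$ in the general case, and zero in the centered case. Let $\check e_t'$ be the rows of $(I-\bar P)E_0$. The differences $\hat e_t^{(a)}-\check e_t$ form the rows of
\begin{equation}\label{eq:diff}
-Q_0\Xi_0\Delta^{(a)}-(P_0-\bar P)E_0 .
\end{equation}
Telescoping gives
\[
\prod_{a=1}^k\hat e^{(a)}_{i_at}-\prod_{a=1}^k\check e_{i_at}=\sum_{a=1}^k\tilde\psi_t^{(a)}\big(\hat e^{(a)}_{i_at}-\check e_{i_at}\big),\qquad
\tilde\psi_t^{(a)}=\prod_{b<a}\hat e^{(b)}_{i_bt}\prod_{b>a}\check e_{i_bt}.
\]
Fix $a$, and write $\tilde\psi=\tilde\psi^{(a)}$ and $\psi_t=\prod_{b\ne a}e_{i_bt}$. We have $|e|_{2r}=O_p(1)$ and $|\check e-e|_{2r}=O_p(T^{-1/2})$. By Lemma~\ref{lem:back}(ii) and H\"older's inequality,
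\[
\|\tilde\psi-\psi\|=o_p(\sqrt T/\log T).
\]
The vector $v=\Xi_0'Q_0\tilde\psi/T_0$ is $\F_{t_a}$-measurable. Lemmas~\ref{lem:proj}(ii) and~\ref{lem:orth} give
\[
\|v\|\le\big(\|\Xi_0'Q_0\psi\|+\|\Xi_0\|\,\|\tilde\psi-\psi\|\big)/T_0=o_p(1/\log T).
\]
Hence $v'\Delta^{(a)}=o_p(T^{-1/2})$ by Lemma~\ref{lem:back}(i). This handles the first term of \eqref{eq:diff}.

The projector $P_0-\bar P$ annihilates constants, and its range lies in that of $P_0$. By Lemmas~\ref{lem:proj}(i) and~\ref{lem:orth},
\[
\frac{\|\tilde\psi'(P_0-\bar P)E_0\|}{T_0}\le\frac{\|P_0(\psi-\E\psi)\|+\|\tilde\psi-\psi\|}{T_0}\,\|P_0E_0\|=o_p(T^{-1/2}).
\]
This proves \eqref{eq:mom} with the oracle moment computed on the first $T_0$ dates. That moment is a fixed polynomial in averages of products of coordinates of $e_t$. By (T1), extending such an average from $T_0$ to $T$ dates changes it by a centered term with variance $O((T-T_0)/T^2)=o(1/T)$.
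\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Both $\bar g_T(\beta)$ and $\bar g_T^o(\beta)$ are affine functions of finitely many estimated moments, with the same coefficients, which are smooth in $\beta$. By Proposition~\ref{prop:mom} and (T1), both functions and their derivatives converge in probability, uniformly on $\mathbb B$, to their population counterparts. By Assumption~\ref{ass:gmm}, both estimators are consistent. Moreover,
\[
\sqrt T\bar g_T(\beta_0)=\sqrt T\bar g_T^o(\beta_0)+o_p(1)=\frac1{\sqrt T}\sum_{t=1}^Tg_t^\perp+o_p(1).
\]
In the general case, the second equality comes from expanding the polynomial $g$ in the sample mean of the shocks, which is $O_p(T^{-1/2})$. A mean value expansion in the first-order conditions shows that $\sqrt T(\hat\beta_T-\beta_0)$ and $\sqrt T(\hat\beta_T^o-\beta_0)$ both equal
\begin{equation}\label{eq:if}
\frac1{\sqrt T}\sum_{t=1}^T\varphi(\eps_t)+o_p(1),\qquad \varphi(\eps)=-(G_\beta'WG_\beta)^{-1}G_\beta'W\big(g(\eps)-\dot G\eps\big).
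\end{equation}
This gives the equivalence. The shocks are ergodic by (T1), and the normal limit follows from (T1) and (T4).

For the weight, $\tilde B-B_0=O_p(T^{-1/2})$ by what was just shown. Lemma~\ref{lem:back}(ii), (T1) and H\"older's inequality then give $|\tilde g-g^\perp|_2=o_p(1/\log T)$. Replacing $\tilde g_t$ by $g_t^\perp$ thus changes $\hat S_T$ by $o_p(\lambda/\log T)=o_p(1)$. After this replacement, the term at lag zero converges by the ergodic theorem. For $j\ne0$, the bound on conditional moments gives $\E[\|g_t^\perp\|^2\|g_{t-j}^\perp\|^2]\le C$, so the sample autocovariance at lag $j$ has variance $O(|j|/T)$ by (T1). These terms deviate from their means by $O_p(\lambda^{3/2}/\sqrt T)$ in total. The autocovariances are absolutely summable and $\lambda\to\infty$, so $\hat S_T\cip S_\perp$. Optimality of $S_\perp^{-1}$ is the Gauss--Markov inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:irf}]
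Apply Proposition~\ref{prop:mom} with $k=2$ to both factors of $\hat\Phi_h$. Demeaning changes second moments by $O_p(1/T)$. Inserting the definition of $e_t(h)$ gives
\[
\sqrt T(\hat\Phi_h-\Phi_h)B_0=\sum_{j=1}^h\Theta_{h-j}\frac1{\sqrt T}\sum_{t=1}^T\eps_t\eps_{t-j}'+o_p(1).
\]
By (T1) and (T4), these sums and \eqref{eq:if} are jointly asymptotically normal. Given the states, the shocks are independent and centered. Hence $\eps_t\eps_{t-j}'$ is uncorrelated with every $\varphi(\eps_s)$, and with $\eps_s\eps_{s-i}'$ for $i\ge1$ unless $(s,i)=(t,j)$. This yields the stated covariances. The last limit follows from $\hat\Theta_h-\Theta_h=\hat\Phi_h(\hat B_T-B_0)+(\hat\Phi_h-\Phi_h)B_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Let $\Xi$ and $\mathsf U$ have the rows $\zeta_t'$ and $u_t'$, $t\le T$, and put $\mathsf Z=\|\Xi'\mathsf U\|_F^2$. The trace in question equals $T^{-1}\tr(\mathsf U'\Xi(\Xi'\Xi)^{-1}\Xi'\mathsf U)$, which is at least $c\mathsf Z/T^2$ wpa1 by Lemma~\ref{lem:xi}. We have $\E\mathsf Z=T\,\E\|\zeta_t\|^2\,\E\|u_t\|^2\ge cpT$. By (T3), each of the $n^2p$ entries of $\Xi'\mathsf U$ has fourth moment at most $CT^2$, so $\E\mathsf Z^2\le Cp^2T^2$. The Paley--Zygmund inequality gives $\pr(\mathsf Z\ge\E\mathsf Z/2)\ge c$.
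\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
If the claim fails, there are estimators $\tilde\beta_T$ with $\sqrt T(\tilde\beta_T-\hat\beta_T^o)\cip0$ uniformly over $\mathcal D_T(p)$ along a subsequence. We derive a contradiction by integrating by parts against a prior, as in the proof of the van Trees inequality \citep{GL}.

\emph{Step 1: a family of stable models.} Let $d=\lfloor m/2\rfloor$, so that $cT\le d\le T$. Put $\omega=\exp(2\pi\mathrm i/d)$ and
\[
\gamma(z)=z\Big(\frac1d\sum_{j=0}^{d-1}z^j\Big)^2=\sum_{j=1}^{2d-1}\gamma_jz^j .
\]
Then $0\le\gamma_j\le1/d$ and $\sum_j\gamma_j=1$. By the discrete Parseval identity, $\sum_{k=1}^d|\gamma(\omega^kz)|=1$ for $|z|=1$. Let $\mathsf K$ be the $(2d-1)\times d$ matrix with entries $\gamma_j\cos(2\pi jk/d)$. The same identity and the Cauchy--Schwarz inequality give
\[
\|\mathsf K\|^2\le2/d,\qquad 2\ge\|\mathsf K\|_F^2\ge\frac d2\sum_j\gamma_j^2\ge\frac14 .
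\]
For $\vartheta\in[-1,1]^d$, the polynomial
\[
a_\vartheta(z)=\sum_j(\mathsf K\vartheta)_jz^j=\frac12\sum_k\vartheta_k\big(\gamma(\omega^kz)+\gamma(\omega^{-k}z)\big)
\]
is bounded by one on the unit disc. With $\iota_1,\iota_2$ the first two unit vectors, take $\nu=0$, $D=I_n$ and
\[
\Psi(z)=I_n-c_1a_\vartheta(z)B_0\iota_1\iota_2'B_0^{-1}.
\]
The inverse is obtained by changing the sign of $c_1$. For a small fixed $c_1>0$, all these models lie in $\mathcal D_T(p)$.

The coordinates $2,\ldots,n$ of $B_0^{-1}y_t$ are the corresponding shocks. Stacking the first coordinates over $-p<t\le T$ gives the regression
\[
\mathsf y=\mathsf X\vartheta+\epsilon,\qquad \mathsf X=c_1\mathsf L\mathsf K,\qquad \mathsf L_{tj}=\eps_{2,t-j},\qquad \epsilon_t=\eps_{1t},
\]
in which $\epsilon$ is independent of $\mathsf X$. The diagonal entries of $\mathsf L'\mathsf L$ have second moments $O(T^2)$, and the others have second moments $O(T)$. Therefore
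\begin{equation}\label{eq:design}
\E\|\mathsf X'\mathsf X\|_F^2\le Cd^{-2}T^3\le CT,\qquad \E\|\mathsf X\|_F^4\le d\,\E\|\mathsf X'\mathsf X\|_F^2\le CT^2 .
\end{equation}

\emph{Step 2: a scalar target.} Let $b=\vc(B_0\iota_1\iota_1')$ and $\phi=b'\varphi/\|b\|^2$, with $\varphi$ from \eqref{eq:if}. Moving $\beta$ in the direction $b$ rescales the first shock, so $G_\beta b=-\E[\eps_{1t}\partial_1g(\eps_t)]$. Hence $\dot\phi_t=\partial_1\phi(\eps_t)$ satisfies $\E[\eps_{1t}\dot\phi_t]=1$.

Draw $\vartheta$ independently of the shocks from the density $\varpi(\vartheta)=\prod_k\cos^2(\pi\vartheta_k/2)$ on $[-1,1]^d$. The remainder in the oracle's expansion \eqref{eq:if} depends only on the shocks. So, under the joint law,
\[
\mathsf R=\frac1{\sqrt T}\sum_{t=1}^T\phi(\eps_t)-\frac{\sqrt T\,b'(\tilde\beta_T-\beta_0)}{\|b\|^2}\cip0 .
\]

\emph{Step 3: integration by parts.} Let $\mathsf X_+$ be $\mathsf X$ with the rows $t\le0$ set to zero, and let $v=\mathsf X_+'\epsilon$. Hold $\mathsf y$ and the entire paths of the shocks $2,\ldots,n$ fixed. Then $\tilde\beta_T$ is fixed, while $\epsilon=\mathsf y-\mathsf X\vartheta$, $v$ and $\mathsf R$ are smooth in $\vartheta$, with
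\[
\nabla\mathsf R=-T^{-1/2}\mathsf X_+'\dot\phi,\qquad \operatorname{div}v=-\tr(\mathsf X_+\mathsf X').
\]
The vector field $\sin(\mathsf R)\,v\,\varpi(\vartheta)\prod_t\mathsf f(\epsilon_t)$ vanishes on the boundary of the cube, so its divergence integrates to zero. Integrating also over the variables held fixed gives
\begin{equation}\label{eq:ibp}
\E[\cos(\mathsf R)\,\mathsf A]=\E[\sin(\mathsf R)\,\mathsf S],
\end{equation}
where, with $\varsigma$ applied to each coordinate,
\[
\mathsf A=\frac{v'\mathsf X_+'\dot\phi}{T},\qquad
\mathsf S=\frac{v'\nabla\log\varpi+\epsilon'\mathsf X_+\mathsf X'\varsigma(\epsilon)-\tr(\mathsf X_+\mathsf X')}{\sqrt T}.
\]
The bounds in the next step justify the use of Fubini's theorem.

\emph{Step 4: the two sides of \eqref{eq:ibp}.} The coordinates of $\nabla\log\varpi$ are iid, centered and square integrable, and they are independent of $v$. Thus $\E(v'\nabla\log\varpi)^2\le C\E\|\mathsf X\|_F^2\le CT$. The pairs $(\epsilon_t,\varsigma(\epsilon_t))$ are iid and centered, and their products have mean one and finite variance. Given $\mathsf X$, the rest of the numerator of $\mathsf S$ is therefore centered, with variance at most $C\|\mathsf X_+\mathsf X'\|_F^2\le C\|\mathsf X'\mathsf X\|_F^2$. By \eqref{eq:design}, $\E\mathsf S^2\le C$, so the right side of \eqref{eq:ibp} tends to zero.

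Let $\mathsf x_t'$ be the rows of $\mathsf X$. In $T\mathsf A=\sum_{s,t\ge1}\epsilon_s\mathsf x_s'\mathsf x_t\dot\phi_t$, the terms with $s\ne t$ have mean zero, and $\mathsf x_t$ is independent of $\eps_t$. Hence
\[
\E\mathsf A=\E\|\mathsf x_t\|^2=c_1^2\|\mathsf K\|_F^2\ge c_1^2/4.
\]
Next, $\E\|v\|^4\le C\E\|\mathsf X\|_F^4\le CT^2$. The martingale $\sum_{t\ge1}\mathsf x_t(\dot\phi_t-\E\dot\phi_t)$ has second moment $O(T)$, and $\E\|\sum_{t\ge1}\mathsf x_t\|^2\le C\|\mathsf K\|^2dT\le CT$. So $\E\|\mathsf X_+'\dot\phi\|^2\le CT$. By H\"older's inequality, $\mathsf A$ is bounded in $L^{4/3}$. The left side of \eqref{eq:ibp} is thus $\E\mathsf A+o(1)\ge c_1^2/4+o(1)$, a contradiction.
\end{proof}

\subsection{Lemmas}

The lemmas hold under the assumptions of Proposition~\ref{prop:mom}. Put
\[
\ell=\frac{T}{\lambda N},\qquad M=\left\lceil\frac{T}{\lambda^4\log^2T}\right\rceil .
\]
All $rN+1$ windows have length at least $\ell$, and \eqref{eq:lambda} implies
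\begin{equation}\label{eq:scales}
p=o(M),\qquad M\log T=o(\ell),\qquad \lambda p\log T=o(\ell).
\end{equation}
Call a nonrandom family of intervals \emph{admissible} if their lengths lie in $[\ell/2,T]$ and their number is at most a fixed power of $\log T$. Let $U_t=(\eps_{t-1}',\ldots,\eps_{t-M}')'$ and $V_t=(\eps_{t-1}',\ldots,\eps_{t-m}')'$.

\begin{lemma}\label{lem:shocks}
Uniformly over an admissible family, $\big\||\I|^{-1}\sum_{t\in\I}U_tU_t'-I\big\|\cip0$, and $\max_{t\in\I}\|U_t\|^2\le CM$ wpa1.
\end{lemma}

\begin{proof}
By (T1), Chebyshev's inequality and a union bound, $|\I|^{-1}\sum_{t\in\I}\eps_t\eps_t'\cip I_n$ uniformly. Cover each interval and the $M$ preceding dates by cells of length $M$. The number of cells is at most a power of $\log T$, so the same argument applies to them and bounds $\|U_t\|^2$.

Replace $\eps_t$ by $\eps_t1\{\|\eps_t\|\le T^{1/4}\}$ minus its conditional mean. Since $2r\ge6$, wpa1 no shock in the cells is truncated, and the conditional means are at most $CT^{-5/4}$. Every $U_t$ then changes by $o(1)$. We may thus assume that the shocks are martingale differences bounded by $2T^{1/4}$, with bounded conditional variances.

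Apply (T2) with $x=10\log T$ to real and imaginary parts, on a grid of frequencies with mesh $T^{-4}$. Interpolating between grid points shows that wpa1
\begin{equation}\label{eq:dft}
\sup_\theta\Big\|\sum_{t\in\mathcal J}\eps_t\exp(\mathrm it\theta)\Big\|\le b_T:=C\sqrt{M\log T}
\end{equation}
for all intervals $\mathcal J$ of length at most $M$ in the union of the cells.

Define $U_t^\I$ like $U_t$, but from $\eps_t^\I=\eps_t1\{t\in\I\}$. The matrix $\mathcal T=\sum_{t\in\mathbb Z}U_t^\I U_t^{\I\prime}$ is block Toeplitz, with symbol $\sum_{t\in\I}\eps_t\eps_t'+\mathcal Z(\theta)+\mathcal Z(\theta)^*$, where
\[
\mathcal Z(\theta)=\sum_{t\in\I}\eps_ts_t(\theta)',\qquad s_t(\theta)=\sum_{j=1}^{M-1}\eps^\I_{t-j}\exp(\mathrm ij\theta).
\]
The norm of a Toeplitz matrix is at most the supremum norm of its symbol. Hence
\[
\big\|\mathcal T-|\I|I\big\|\le o_p(|\I|)+2\sup_\theta\|\mathcal Z(\theta)\|.
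\]
On the event \eqref{eq:dft}, $\mathcal Z(\theta)$ equals the martingale in which $s_t$ is replaced by $s_t1\{\|s_t\|\le b_T\}$. Its increments are at most $2T^{1/4}b_T$, and its predictable variation is at most $C\sum_t\|s_t(\theta)\|^2\le CM\|\mathcal T\|$. Also, $\|\mathcal T\|\le T^3$. Apply (T2) on the same grid, at each variance level $CMk$, $k=1,\ldots,T^3$. Wpa1 and for all intervals,
\[
\sup_\theta\|\mathcal Z(\theta)\|\le C\sqrt{M(1+\|\mathcal T\|)\log T}+CT^{1/4}b_T\log T\le o(1)\big(|\I|+\|\mathcal T\|\big),
\]
by \eqref{eq:scales}. The last two displays give $\|\mathcal T-|\I|I\|=o_p(|\I|)$.

Finally, for a unit vector $a$, the sequences $a'U_t1\{t\in\I\}$ and $a'U_t^\I$ differ by two boundary terms. Each is a restriction of the convolution of $a$ with $M$ consecutive shocks. By Parseval's identity and \eqref{eq:dft}, each has Euclidean norm at most $b_T=o(\sqrt\ell)$.
\end{proof}

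\begin{lemma}\label{lem:xi}
Uniformly over an admissible family, the sample second moment matrix of $(\zeta_t',V_t')'$ differs from its expectation by $o_p(1)$ in operator norm. The singular values of $\E[\zeta_t\zeta_t']$ and $\E[V_t\zeta_t']$ lie in $[c,C]$.
\end{lemma}

\begin{proof}
The spectral density of $\xi_t$ is bounded above and below, which gives the bounds for $\E[\zeta_t\zeta_t']$. The matrix $\E[V_t\zeta_t']$ is block triangular Toeplitz with symbol $(\Psi(z)^{-1}B_0)'$. Its inverse is of the same type, with symbol $(B_0^{-1}\Psi(z))'$. Both symbols are bounded.

By the maximum principle, $\|\Psi(z)\|\le\kappa|z|^m$ for $|z|\ge1$. Cauchy's estimate then bounds the derivative of $\Psi$ by $Cm$ on $|z|\le1+1/m$. Consequently $\|\Psi(z)^{-1}\|\le2\kappa$ on $|z|\le1+c/m$. By Parseval's identity on this larger circle, any linear combination of $(\zeta_t',V_t')'$ with unit coefficient vector has the form $\sum_{j\ge1}b_j'\eps_{t-j}$ with $\sum_j(1+c/m)^{2j}\|b_j\|^2\le C$. Grouping the lags, we write it as
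\[
\sum_{k\ge0}b^{(k)\prime}U_{t-kM},\qquad \|b^{(k)}\|\le C\exp(-ckM/m),
\]
where $M/m\to\infty$.

By Lemma~\ref{lem:shocks} for the shifted intervals, the terms with $1\le k\le\log T$ have total root mean square at most $2\sum_{k\ge1}\|b^{(k)}\|=o(1)$ on each $\I$, wpa1. The terms with $k>\log T$ contribute at most
\[
C\sum_{k>\log T}\exp(-ckM/m)\Big(|\I|^{-1}\sum_{t\in\I}\|U_{t-kM}\|^2\Big)^{1/2},
\]
whose expectation is $o(1/T)$. Both bounds are uniform in the linear combination. By Lemma~\ref{lem:shocks}, its sample second moment is therefore $\|b^{(0)}\|^2+o_p(1)$, while its population second moment is $\|b^{(0)}\|^2+o(1)$.
\end{proof}

\begin{lemma}\label{lem:proj}
There are events $\mathcal E_T$ with $\pr(\mathcal E_T)\to1$ such that, for each of the $rN+1$ windows $\I$:
\begin{enumerate}[label=(\roman*)]
\item If $(\upsilon_t,\F_{t+j})_t$ is a scalar martingale difference sequence for some $j\ge-m$, with conditional variances at most $C$, then $\E[\|P_\I\upsilon\|^21_{\mathcal E_T}]\le C\log T$. In particular, $\E[\|P_\I E_\I\|_F^21_{\mathcal E_T}]\le C\log T$.
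\item On $\mathcal E_T$, we have $\|\Xi_\I\|^2\le C|\I|$, and the eigenvalues of $\Gamma_\I$ lie in $[c,C]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the centered case this is Lemma~\ref{lem:xi}. In the general case, $\mathcal E_T$ is the intersection of the events below that hold wpa1.

\emph{Step 1: $F_\I'F_\I\succeq\tau I$ wpa1, where $\tau=T^{-2\kappa-3}$.} By Markov's inequality, $\max_t\|y_t\|\le T^{\kappa+1}$ wpa1. Write $b'f_t=b_0+b(L)'y_{t-m}$ with $b(z)=\sum_{j=1}^qb_jz^j$, and let $b_+$ stack $b_1,\ldots,b_q$. For all but the first $nq+1$ dates of $\I$, Assumption~\ref{ass:dyn}(ii) gives
\[
(1-L)\det D(L)\,(b'f_t)=(1-L)\,b(L)'\operatorname{adj}D(L)\,\xi_{t-m}=\tilde b'\zeta_{t-m}.
\]
Here $\tilde b$ collects the coefficients of a polynomial of degree at most $nq+1\le m$. The first $q$ of them determine $b_+$ through a block triangular system of fixed size, with bounded entries and identity diagonal blocks. So $\|\tilde b\|\ge c\|b_+\|$. The filter on the left has fixed length and bounded coefficients. Lemma~\ref{lem:xi}, applied to the trimmed and shifted windows, now gives $\|F_\I b\|\ge c\|b_+\|$ for all $b$, wpa1. Since $|b_0|\le\|F_\I b\|+CT^{\kappa+1}\|b_+\|$, the claim follows.

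\emph{Step 2: proof of (i).} We use the recursion of \citet{LW}. With sums over $s\in\I$, $s\le t$, let
\[
\mathsf G_t=\tau I+\sum f_sf_s',\qquad S_t=\sum f_s\upsilon_s,\qquad h_t=f_t'\mathsf G_t^{-1}f_t,\qquad a_t=f_t'\mathsf G_t^{-1}S_{t-1}.
\]
As $f_t$ is $\F_{t-m-1}$-measurable, $h_t$ and $a_t$ are $\F_{t+j-1}$-measurable. The Sherman--Morrison formula shows that $\mathcal Q_t=S_t'\mathsf G_t^{-1}S_t$ obeys
\[
\mathcal Q_t=\mathcal Q_{t-1}-\frac{a_t^2}{1-h_t}+2a_t\upsilon_t+h_t\upsilon_t^2 .
\]
Denoting terminal values by $\mathcal Q$ and $\mathsf G$, we obtain
\begin{equation}\label{eq:lw}
\mathcal Q+\sum_ta_t^2\le\sum_th_t\upsilon_t^2+2\sum_ta_t\upsilon_t .
\end{equation}
All terms are integrable, by induction and $a_t^2\le\mathcal Q_{t-1}$. Since $h_t=1-\det\mathsf G_{t-1}/\det\mathsf G_t$, we have $\sum_th_t\le\log\det(\mathsf G/\tau)$. This is at most $C\log T$ on the event of Step~1, and also in expectation by Jensen's inequality. Taking expectations in \eqref{eq:lw} gives
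\begin{equation}\label{eq:lw2}
\E\mathcal Q+\E\sum_ta_t^2\le C\log T.
\end{equation}
On the event of Step~1, $\|P_\I\upsilon\|^2\le2\mathcal Q$. This proves (i). The bound for $E_\I$ follows because each of its columns is a sum of $H+1$ such sequences.

\emph{Step 3: proof of (ii).} The upper bounds follow from Lemma~\ref{lem:xi}. Let $V_\I$ have the rows $V_t'$. Each of its $nm$ columns satisfies the condition in (i). Summing \eqref{eq:lw} over the columns gives, wpa1,
\[
\|P_\I V_\I\|_F^2\le2\sum_th_t\|V_t\|^2+4\mathcal N_\I,
\]
where $\mathcal N_\I$ is a sum of $nm$ martingales. By \eqref{eq:lw2}, each has variance at most $C\log T$. Hence $\max_\I|\mathcal N_\I|=O_p(p\sqrt{N\log T})=O_p(\lambda p\log T)$. The first term on the right is at most $CM\log T$ wpa1, by Lemma~\ref{lem:shocks}. So $\max_\I\|P_\I V_\I\|^2=o_p(\ell)$ by \eqref{eq:scales}.

Together with Lemma~\ref{lem:xi}, this gives $V_\I'Q_\I\Xi_\I/|\I|=\E[V_t\zeta_t']+o_p(1)$ in operator norm, uniformly over the windows. Thus, wpa1 and for all unit vectors $a$,
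\[
c\le\|V_\I'Q_\I\Xi_\I a\|/|\I|\le C\|Q_\I\Xi_\I a\|/\sqrt{|\I|}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:back}
For each block $a$:
\begin{enumerate}[label=(\roman*)]
\item $\|v'\Delta^{(a)}\|=\|v\|\,O_p(T^{-1/2}\log T)$ for every sequence of $\F_{t_a}$-measurable vectors $v$.
\item $|\hat e^{(a)}-e|_{2r}=o_p(1/\log T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_0=I$ and $R_k=R_{k-1}(I-\lambda^{-1}\Gamma_0^{-1}\Gamma_k)$. For $t$ in the $k$-th window of the block, put
\[
w_t=(\lambda\ell_k)^{-1}R_{k-1}\Gamma_0^{-1}\zeta_t .
\]
The matrix $R_{k-1}$ involves only $\I_0$ and earlier windows, so $w_t$ is $\F_{t-1}$-measurable. Unrolling \eqref{eq:rec} gives
\begin{equation}\label{eq:unroll}
\Delta^{(a)}=\sum_tw_te_t'+R_N(\hat\Pi_{N+1}-\Pi)-\sum_{k=1}^N\frac{R_{k-1}\Gamma_0^{-1}\Xi_k'P_kE_k}{\lambda\ell_k}.
\end{equation}
On $\mathcal E_T$, conjugation by $\Gamma_0^{1/2}$ turns each factor of $R_k$ into a symmetric matrix with spectrum in $[0,1-c/\lambda]$. Hence $\|R_k\|\le C\exp(-ck/\lambda)$.

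Since $\|\hat\Pi_{N+1}-\Pi\|\le C\|E_0\|/\sqrt{T_0}=O_p(1)$, the second term in \eqref{eq:unroll} is $O_p(T^{-c\lambda})$. By Lemma~\ref{lem:proj} and $\ell_k\ge T/(\lambda k^2)$, the expected norm of the third term on $\mathcal E_T$ is at most
\[
\frac C\lambda\sum_k\exp(-ck/\lambda)\sqrt{\frac{\lambda k^2\log T}{T}}\le C\lambda^{3/2}\sqrt{\frac{\log T}T}\le\frac{C\log T}{\sqrt T}.
\]
For the first term, on $\mathcal E_T$,
\[
\Big\|\sum_tw_tw_t'\Big\|\le C\sum_k\frac{\exp(-ck/\lambda)}{\lambda^2\ell_k}\le\frac{C_*\lambda^2}{T}
\]
for a constant $C_*$. Set $\bar w_t=w_t1\{\|\sum_{s\le t}w_sw_s'\|\le C_*\lambda^2/T\}$ and $\mathcal M=\sum_t\bar w_te_t'$. The stopped weights are predictable, always satisfy the last bound, and equal $w_t$ on $\mathcal E_T$. Therefore
\[
\Delta^{(a)}=\mathcal M+\mathcal R,\qquad\|\mathcal R\|=O_p(T^{-1/2}\log T).
\]
For $\F_{t_a}$-measurable $v$, each entry of $v'\mathcal M$ is a sum of $H+1$ martingales, one for each lead of the shocks. By (T3),
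\begin{equation}\label{eq:dir}
\E\big[\|v'\mathcal M\|^{2r}\,\big|\,\F_{t_a}\big]\le C\big(\lambda^2\|v\|^2/T\big)^r .
\end{equation}
This proves (i).

The differences $\hat e_t^{(a)}-e_t$ form the rows of
\[
-\Xi_0\mathcal M+\big(P_0\Xi_0\Delta^{(a)}-\Xi_0\mathcal R-P_0E_0\big).
\]
Apply \eqref{eq:dir} with $v=\zeta_t$, $t\le T_0$, and use $\E\|\zeta_t\|^{2r}\le Cp^r$. The first term has $|\cdot|_{2r}$-norm $O_p(\lambda\sqrt{p/T})=o_p(1/\log T)$. Next, apply (i) with $v=\Xi_0'o$, for each of the at most $nq+1$ vectors $o$ in an orthonormal basis of the range of $P_0$. This gives $\|P_0\Xi_0\Delta^{(a)}\|_F=O_p(\log T)$. By Lemma~\ref{lem:proj}, the other two terms in the bracket obey the same bound. The bracket thus has $|\cdot|_{2r}$-norm $O_p(T^{-1/(2r)}\log T)$, which proves (ii).
\end{proof}

\begin{lemma}\label{lem:orth}
Let $\psi_t$ be a fixed polynomial in $\eps_t$ of degree at most $r-1$, or a coordinate of $e_t$. Then
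\[
\|P_0(\psi-\E\psi)\|=o_p(\sqrt T/\log T),\qquad \|\Xi_0'Q_0\psi\|=o_p(T/\log T).
\]
\end{lemma}

\begin{proof}
For a coordinate of $e_t$, the first claim follows from Lemma~\ref{lem:proj}(i). For a polynomial, put $j_0=\lfloor(\log T)/2\rfloor\le m$ and write
\[
\psi_t-\E\psi_t=\sum_{j=0}^{j_0}\big(\E[\psi_t|\F_{t-j}]-\E[\psi_t|\F_{t-j-1}]\big)+\big(\E[\psi_t|\F_{t-j_0-1}]-\E\psi_t\big).
\]
Lemma~\ref{lem:proj}(i) applies to each summand with a common constant. The projection of the sum therefore has norm $O_p(\log^{3/2}T)$. By (T1), the vector formed by the last term has norm $O_p(\rho_{j_0+1}\sqrt T)=o_p(\sqrt T/\log T)$. This proves the first claim.

We next show that $\E\|\Xi_0'\psi\|^2\le CpT$. Each of the $nm$ entries of $\Xi_0'\psi$ has the form $\sum_t\xi_{i,t-j}\psi_t$. For a coordinate of $e_t$, this is a sum of $H+1$ martingales with variances $O(T)$. For a polynomial, condition on the entire state path and let $\bar\psi_t$ be the conditional mean of $\psi_t$, which is bounded. The shocks are conditionally independent and centered, with bounded moments. So $\sum_t\xi_{i,t-j}(\psi_t-\bar\psi_t)$ is a martingale with variance $O(T)$. The remaining part $\sum_t\xi_{i,t-j}\bar\psi_t$ is linear in the shocks. By Parseval's identity and the bound on $\Psi^{-1}$, its squared coefficients sum to at most $C\sum_t\bar\psi_t^2\le CT$.

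Hence $\|\Xi_0'\psi\|=O_p(\sqrt{pT})=o_p(T/\log T)$, which settles the centered case. In the general case $Q_0$ annihilates constants, so we may assume $\E\psi_t=0$. Then $\|\Xi_0'Q_0\psi\|\le\|\Xi_0'\psi\|+\|\Xi_0\|\,\|P_0\psi\|=o_p(T/\log T)$.
\end{proof}

\end{document}
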